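\documentclass{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{Classification of Plant Reductions for\\ $H_\infty$ State Feedback Control Problem}
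\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Facial reduction can replace the plant of an $H_\infty$ state feedback control problem by a smaller plant with the same optimal value for every choice of the disturbance matrices $B_1$ and $D_{11}$. We ask which other reductions of this kind exist. For stabilizable plants, we classify all reductions that act on $B_1$ by a surjective linear map and leave $D_{11}$ unchanged. The smallest plant, if it has any states, is unique up to coordinates, feedback and time scale, except in two explicit families whose additional symmetries we determine. Consequently, no such reduction makes the dual LMI problem strongly feasible when the plant has a nonzero invariant zero on the imaginary axis. For plants with strongly feasible duals, we also prove a uniqueness theorem that uses only local data with $D_{11}=O$. It assumes cyclicity, a dimension bound and a strict frequency inequality.
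\end{abstract}

\section{Introduction}

The $H_\infty$ state feedback control problem for the plant
\begin{equation}\label{plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u
\end{equation}
is commonly solved as a linear matrix inequality (LMI) problem. Solvers tend to lose accuracy when the dual of this problem is not strongly feasible. Waki and Sebe \cite{WS} traced the failure to invariant zeros in the closed left half-plane and to rank deficiency of $D_{12}$. For stable zeros and for rank deficiency, they used facial reduction \cite{BW} to build a plant with fewer states and the same optimal value. They left zeros on the imaginary axis for future work.

Neither construction looks at the disturbance. Each one replaces $B_1$ by $UB_1$ for a fixed surjective $U$, keeps $D_{11}$, and preserves the optimal value for all $(B_1,D_{11})$. The purpose of this manuscript is to find every reduction with this property. This amounts to an inverse problem: \emph{how much of $(A,B_2,C_1,D_{12})$ is determined by the optimal value, regarded as a function of $(B_1,D_{11})$?}

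We answer the question for all stabilizable plants. A plant of least order is reached by the two known steps and by shortening Jordan chains of imaginary zeros. Our main result, Theorem \ref{main}, shows that this plant, if it has any states, is unique up to coordinates, feedback and time scale, with two exceptions. The first occurs when the range of $C_1$ lies in that of $D_{12}$ in the smallest plant. One may then, for instance, invert all unstable zeros, or move the imaginary zeros along the axis. The second is an explicit rank-one family, which reduces to the first.

The theorem decides when a reduction can restore strong feasibility (Corollary \ref{nogo}). This is never possible in the presence of a zero $i\omega\neq0$, and it is possible only in degenerate cases for a zero at the origin.

If only disturbances with $D_{11}=O$ are allowed, uniqueness can fail for further reasons. Theorem \ref{local} shows that the values near a single $B_1$ still determine the dynamics and the weights up to time scale, under the assumptions stated there. These ask for strongly feasible duals, a cyclic state matrix, enough states, and a $B_1$ of full row rank at which no single frequency accounts for the optimal value.

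\subsection{Literature related to this topic}

Reduced-order solvability tests for singular problems are given in \cite{ST,Sch1,Sch2}, and \cite{Hel} reduces the LMI problem by the Kronecker canonical form. The disturbances with optimal value zero are the subject of almost disturbance decoupling \cite{WW,Sch2}. The existence of a smallest plant in Section \ref{sec:pre} is essentially a restatement of this theory. In particular, Scherer's conditions at imaginary zeros \cite{Sch1} already involve only eigenvectors. For scalar channels, \cite{WES} gives an explicit optimal value in which imaginary zeros contribute separate terms. All these works compute the optimal value from the plant. We know of no earlier result in the converse direction.

The closest result in matrix theory is due to Loewy \cite{Loe}. Two invertible real Lyapunov operators map the positive semidefinite cone onto the same cone exactly when one matrix is a positive multiple of the other or of its inverse. This is the origin of the inversion symmetry, and Lemma \ref{lyap} is a local variant of it. Here the Lyapunov operator is replaced by a rectangular pencil, which may have imaginary eigenvalues, and the optimal values reveal only a part of the cone.

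Section \ref{sec:pre} introduces reductions and minimal systems. Section \ref{sec:main} contains the classification, and Section \ref{sec:zero} treats $D_{11}=O$. Examples and a conclusion follow in Sections \ref{sec:ex} and \ref{sec:con}. Three technical proofs are placed in the appendix.

\subsection{Notation and symbols}

We write $\Sy^n$ for the real symmetric matrices and $\Sy(\cW)$ for those with range in a subspace $\cW$. We put $M\bullet N=\tr(MN^T)$, $\He(M)=M+M^T$ and $u\odot v=uv^T+vu^T$. By unique factorization of quadratic forms, a nonzero $u\odot v$ determines the unordered pair of lines spanned by $u$ and $v$. A matrix $N$ is \emph{antistable} if $-N$ is Hurwitz, and \emph{cyclic} if all its eigenspaces are one-dimensional. Primed symbols refer to a second system $\Sigma'$.

\section{Preliminary}\label{sec:pre}

\subsection{The optimal value and the dual feasible cone}

A \emph{system} is a quadruple $\Sigma=(A,B,C,D)=(A,B_2,C_1,D_{12})$ with $(A,B)$ stabilizable. It has $n\ge0$ states, $m\ge0$ inputs and $p\ge1$ outputs. Let $\gamma_\Sigma(B_1,D_{11})$ be the infimum of the closed loop $H_\infty$ norm of (\ref{plant}) over stabilizing gains $u=Kx$. The number of disturbances is arbitrary.

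Partition $Z\in\Sy^{n+p}$ conformally, and define
\begin{align*}
W(Z)&=\He(A^TZ_{11}+C^TZ_{21}),\\
\cK&=\{Z\succeq O: B^TZ_{11}+D^TZ_{21}=O,\ W(Z)\succeq O\}.
\end{align*}
Put $\cK_0=\{Z\in\cK:W(Z)=O\}$ and $\cK_1=\{Z\in\cK:\tr Z_{22}=1\}$. The dual LMI problem is \emph{strongly feasible} if $\cK$ contains some $Z\succ O$ with $W(Z)\succ O$. For symmetric $X$ and any $Y$, we have
\begin{equation}\label{SXY}
S(X,Y)\bullet Z=X\bullet W(Z)\quad(Z\in\cK),\qquad
S(X,Y):=\begin{pmatrix}\He(AX+BY)&*\\ CX+DY&O\end{pmatrix}.
\end{equation}
By stabilizability, we can fix $X_0\succ O$ and $Y_0$ with $\He(AX_0+BY_0)\prec O$.

\begin{lemma}\label{value}
The set $\cK_1$ is a compact base of $\cK$. With $M=\binom{B_1}{D_{11}}$,
\[
\gamma_\Sigma(B_1,D_{11})^2=h(MM^T),\qquad h(Q):=\max_{Z\in\cK_1}Q\bullet Z .
\]
\end{lemma}
\begin{proof}
If $Z\in\cK$ and $Z_{22}=O$, then (\ref{SXY}) at $(X_0,Y_0)$ gives $Z=O$. This proves the first claim. The primal LMI problem is strongly feasible, so $\gamma_\Sigma$ is the value of its dual \cite[Section 3]{WS}. The dual maximizes $2M^T\bullet V$ subject to
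\[
\begin{pmatrix}Z&V^T\\V&Z_{33}\end{pmatrix}\succeq O,\qquad Z\in\cK,\qquad \tr Z_{22}+\tr Z_{33}=1 .
\]
For $\tr Z_{22}=t$, the Cauchy--Schwarz inequality shows that the maximum is $2\sqrt{t(1-t)h(MM^T)}$. The best choice is $t=1/2$.
\end{proof}

Let $\cV=\{(x;z):B^Tx+D^Tz=0\}$, and let $\cV(s)$ be the set of complex vectors in $\cV$ with $A^Tx+C^Tz=sx$. An \emph{invariant zero} is a point $s$ where $\dim\cV(s)$ exceeds its generic value. Direct substitution gives
\begin{equation}\label{freq}
\re(vv^*)\in\cK_0\qquad(v\in\cV(i\omega),\ \omega\in\R).
\end{equation}

\subsection{Reductions and minimal systems}

\begin{definition}
A \emph{reduction} of $\Sigma$ is a system $\tilde\Sigma$ with $p$ outputs and a surjective linear map $U$ such that $\gamma_\Sigma(B_1,D_{11})=\gamma_{\tilde\Sigma}(UB_1,D_{11})$ for all $B_1$ and $D_{11}$.
\end{definition}

By Lemma \ref{value}, the set $\cN=\{b\in\R^n:\gamma_\Sigma(b,0)=0\}$ is the common kernel of the blocks $Z_{11}$, $Z\in\cK$. Every reduction has $\ker U\subset\cN$. Feedback, a change of input coordinates and deletion of redundant inputs do not alter $\cK$. We call $\Sigma$ \emph{minimal} if $\cN=0$ and $\binom BD$ has full column rank.

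\begin{proposition}\label{quot}
Let $T=(T_1,T_2)$ be nonsingular with $\im T_1\subset\cN$, and let $UT=(O,I)$. Then $U$ and
\[
\tilde\Sigma=\bigl(UAT_2,\ (UAT_1,UB),\ CT_2,\ (CT_1,D)\bigr)
\]
form a reduction with the same imaginary zeros as $\Sigma$. If $\im T_1=\cN$, then $\tilde\Sigma$ is minimal after redundant inputs are deleted.
\end{proposition}
\begin{proof}
An uncontrollable left eigenvector $y$ of $\tilde\Sigma$ gives one of $\Sigma$, namely $U^Ty$, with the same eigenvalue. So $\tilde\Sigma$ is stabilizable.

Every $Z\in\cK$ has the form $\diag(U^T,I)\tilde Z\diag(U,I)$. For a matrix of this form, the upper left block of $T^TW(Z)T$ is zero. Hence $W(Z)\succeq O$ holds exactly when $(UAT_1)^T\tilde Z_{11}+(CT_1)^T\tilde Z_{21}=O$ and $\tilde W(\tilde Z)\succeq O$. Thus $Z\in\cK$ if and only if $\tilde Z\in\tilde\cK$. This gives the reduction property and the last claim.

By (\ref{freq}), each $(x;z)\in\cV(i\omega)$ has $x=U^T\tilde x$. The map $(x;z)\mapsto(\tilde x;z)$ is then a bijection onto $\tilde\cV(i\omega)$.
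\end{proof}

The two reductions of \cite[Section 4]{WS} are instances of Proposition \ref{quot}. A reduction has least order exactly when $\ker U=\cN$. Any two such reductions have the same $U$ after a change of state coordinates, and hence the same function $\gamma$. It therefore remains to decide when two minimal systems have the same $\gamma$.

If $D$ has full column rank, feedback and a change of input coordinates give $D^TD=I$ and $D^TC=O$. Such a system is called \emph{normalized}. Its zeros are the unobservable modes of $(C,A)$.

\begin{proposition}\label{minimal}
A system is minimal if and only if $D$ has full column rank, there is no zero in the open left half-plane, and the imaginary zeros are semisimple.
\end{proposition}
\begin{proof}
Let $Z\in\cK$. If $D\xi=0$, then $Z_{11}B\xi=0$, so minimality forces $\xi=0$. Now normalize the system.

If $A\eta=\lambda\eta$ and $C\eta=0$, then $\eta^*W\eta=2\re\lambda\cdot\eta^*Z_{11}\eta$. For $\re\lambda<0$ this gives $Z_{11}\eta=0$, and for $\re\lambda=0$ it gives $W\eta=0$. In the latter case, suppose also that $A\eta_2=\lambda\eta_2+\eta$ and $C\eta_2=0$. Then $0=\eta_2^*W\eta=\eta^*Z_{11}\eta$. This proves necessity. For sufficiency, the next subsection constructs $Z\in\cK$ with $Z_{11}\succ O$.
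\end{proof}

The proof exhibits a nonzero vector of $\cN$ whenever one exists. So repeated use of Proposition \ref{quot} reaches a minimal system by linear algebra alone.

\subsection{Lyapunov sections of the cone}\label{sec:sections}

Let $\Sigma$ be normalized and satisfy the conditions of Proposition \ref{minimal}. Let $\cW\subset\R^n$ be the orthogonal complement of the unobservable eigenvectors with imaginary eigenvalues. The proof above shows that $W(Z)\in\Sy(\cW)$ for all $Z\in\cK$. Put
\[
\cF=\{F\in\R^{p\times n}:B^T+D^TF=O\},\qquad A_F=A^T+C^TF,\qquad Z_F(P)=\binom IFP\binom IF^T .
\]
For $F\in\cF$, we have $Z_F(P)\in\cK$ exactly when $P\succeq O$ and $\He(A_FP)\succeq O$.

The subspace $\cW$ is $A_F$-invariant. The map induced on $\R^n/\cW$ does not depend on $F$, and it is semisimple with imaginary spectrum. We call $F\in\cF$ \emph{nonresonant} if $\lambda+\mu\ne0$ for all eigenvalues $\lambda,\mu$ of $A_F|_\cW$, and \emph{good} if $A_F|_\cW$ is antistable. Since $C^TF$ ranges over all matrices $C^T\Gamma$, good $F$ exist by pole placement. Hence nonresonant $F$ are open and dense in $\cF$.

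For nonresonant $F$, the space $\R^n$ is the direct sum of the \emph{blocks} of $A_F$. The \emph{real} blocks are $\cW$ and $\ker A_F$, and the \emph{complex} blocks are $\ker(A_F^2+\omega^2I)$ for $\omega>0$. Zero subspaces are omitted. The Lyapunov operator is bijective on $\Sy(\cW)$, so
\begin{equation}\label{PF}
\cP_F:=\{P\in\Sy^n:\He(A_FP)\in\Sy(\cW)\}
=\Sy(\cW)\oplus\bigoplus_{\mathcal X\neq\cW}\{P\in\Sy(\mathcal X):\He(A_FP)=O\},
\end{equation}
where $\mathcal X$ runs over the blocks. Each summand contains a matrix that is positive definite on its block. The dimension of $\cP_F$ does not depend on the nonresonant $F$.

For good $F$, we can choose $P\succ O$ in $\cP_F$ with $\He(A_FP)$ positive definite on $\cW$. This completes the proof of Proposition \ref{minimal}. Considering $Z_F(P)+\diag(O,I)$, we also recover \cite[Theorem 3.5]{WS}: a system without redundant inputs has a strongly feasible dual exactly when it is minimal and has no imaginary zeros.

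\section{Conditions for two systems to have the same optimal values}\label{sec:main}

\subsection{The classification}

A normalized minimal system is called \emph{exceptional} if
\[
A=ae^T,\qquad C=fe^T,\qquad B^Te=0
\]
for some vectors $a$, $e\ne0$ and $f\neq0$. We then put $\Sigma^\flat=\bigl(O,(B,a/|f|),O,(D,f/|f|)\bigr)$. This system is stabilizable because $(A,B)$ has rank $n$. It is normalized, minimal and not exceptional.

\begin{theorem}\label{main}
If $\Sigma$ is exceptional, then $\gamma_\Sigma=\gamma_{\Sigma^\flat}$.

Let $\Sigma$ and $\Sigma'$ be normalized minimal systems with the same $n\ge1$ and $p$, neither of them exceptional. Then $\gamma_\Sigma=\gamma_{\Sigma'}$ if and only if $(B',D')=(B,D)$ after an orthogonal change of input coordinates, and one of the following holds.
\begin{enumerate}
\item[(i)] $C\ne O$, and $A'=cA$, $C'=cC$ for some $c>0$.
\item[(ii)] $C=C'=O$, and $N=A^T$ and $N'=A'^T$ have the same blocks. On each block, either $N'=cN$ or $N'=cN^{-1}$ for some $c>0$ depending on the block, or both matrices are scalar.
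\end{enumerate}
\end{theorem}

Case (i) is a change of time scale. In case (ii), the blocks are the spectral subspaces for the open right half-plane, for the origin, and for each pair $\pm i\omega$.

\subsection{The part of the cone that the optimal values determine}

Lemma \ref{value} evaluates $h$ only at positive semidefinite matrices, so $\gamma_\Sigma$ need not determine $\cK$. Let $\cK^*$ be the dual cone. We call $Z\in\cK$ \emph{visible} if $S\bullet Z=0$ for some $S\in\cK^*$ with $S_{11}\prec O$.

\begin{lemma}\label{faces}
If $\gamma_\Sigma=\gamma_{\Sigma'}$, then $\cK$ and $\cK'$ have the same visible points. A visible point that spans an extreme ray of $\cK$ also spans one of $\cK'$.
\end{lemma}
\begin{proof}
Put $g(S)=\min_{Z\in\cK_1}S\bullet Z$. If $S_{11}\prec O$, then $Q=\diag(O,I_p)-tS$ is positive definite for small $t>0$, by a Schur complement. Moreover $h(Q)=1-tg(S)$. Thus the concave functions $g$ and $g'$ agree on the open set $\{S:S_{11}\prec O\}$. Their superdifferentials are the sets of minimizers, so these agree there as well.

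If $S$ shows that some $Z\neq O$ is visible, then $g(S)=0$. Hence $S\in\cK'^*$, and $\cK\cap S^\perp=\cK'\cap S^\perp$ is a face of both cones.
\end{proof}

A normalized minimal system has \emph{type II} if $\cW\ne0$ and $B^T\cW=0$, and \emph{type I} otherwise. In type II, $A^T|_\cW$ is Hurwitz by stabilizability. Hence $C\ne O$, and $(A^T|_\cW,C^T)$ is controllable. The exceptional systems are exactly those of type II with $\dim\cW=1$ and no zero $i\omega\ne0$.

\begin{lemma}\label{visible}
\begin{enumerate}
\item[(a)] Every point of $\cK_0$ is visible.
\item[(b)] In type II there are no other visible points, and for $Q\succeq O$ the maximum $h(Q)$ is attained in $\cK_0$.
\item[(c)] In type I there is a nonempty open subset $\Omega$ of $\cW$ such that $Z\in\cK$ is visible whenever $W(Z)=xx^T$ with $x\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{SXY}), $S(X,Y)\in\cK^*$ whenever the quadratic form $X$ is nonnegative on $\cW$. Taking $(X_0,Y_0)$ proves (a).

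In type II, put $\Delta=\int_0^\infty e^{A^Tt}W(Z)e^{At}\,dt\in\Sy(\cW)$ for $Z\in\cK$. Then $Z+\diag(\Delta,O)\in\cK_0$, which gives the claim on $h$. If $S$ shows that $Z$ is visible, then $S_{11}\bullet\Delta\ge0$. So $\Delta=O$ and $W(Z)=O$.

In (c) we may assume $B^T\cW\ne0$. The pairs $X_t=X_0-tBB^T$, $Y_t=Y_0+tB^TA^T$ all have the same $\He(AX_t+BY_t)$. For some $t$, the form $X_t$ is nonnegative on $\cW$ and vanishes at a nonzero $x_0\in\cW$. For $x\in\cW$ near $x_0$, put $R=I+(x_0-x)x^T/|x|^2$. This matrix is close to $I$, preserves $\cW$ and sends $x$ to $x_0$. Hence $S(R^TX_tR,Y_t)$ has the required properties.
\end{proof}

By (a), (c) and (\ref{PF}), we obtain the following fact for type I and good $F$:
\begin{equation}\label{span}
\spn\{P:Z_F(P)\text{ is visible}\}=\cP_F .
\end{equation}
The next two lemmas are proved in Appendices \ref{app:lyap} and \ref{app:II}.

\begin{lemma}\label{lyap}
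Let $\gamma_\Sigma=\gamma_{\Sigma'}$, where $\Sigma$ has type I, $\cF=\cF'$ and $\cW=\cW'\ne0$. If $F$ is good for $\Sigma$ and nonresonant for $\Sigma'$, then $A'_F=cA_F$ or $A'_F=cA_F^{-1}$ on $\cW$ for some $c>0$.
\end{lemma}

\begin{lemma}\label{typeII}
Let $\Sigma$ have type II and not be exceptional. Put $E=(I_n,O)$ and $\Phi=(A^T,C^T)$, and let $\Psi',\Phi'$ be real matrices.
\begin{enumerate}
\item[(a)] If $\Psi'ZE^T=O$ for all $Z\in\cK_0$, then $\Psi'\cV=0$.
\item[(b)] If $\He(\Phi'ZE^T)=O$ for all $Z\in\cK_0$, then $\Phi'=c\Phi$ on $\cV$ for some $c\in\R$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

For an exceptional system, $W(Z)=\He\bigl(e(a^TZ_{11}+f^TZ_{21})\bigr)$. So $\cK_0$ is the cone of $\Sigma^\flat$, and Lemma \ref{visible}(b) gives $\gamma_\Sigma=\gamma_{\Sigma^\flat}$.

\emph{Sufficiency.} In case (i), $W'=cW$ and hence $\cK'=\cK$. In case (ii), (\ref{PF}) shows that $\{P\succeq O:\He(NP)\succeq O\}$ is a direct sum over the blocks. A summand is unchanged by positive scaling of $N$. It is unchanged by inversion because $N^{-1}\He(NP)N^{-T}=\He(N^{-1}P)$. It is the full semidefinite cone if $N$ is a nonnegative scalar. Again $\cK'=\cK$.

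We now assume $\gamma_\Sigma=\gamma_{\Sigma'}$ and prove necessity.

\emph{Step 1: the inputs.} Let $\Sigma$ have type I, and let $F$ be good. By Lemma \ref{faces} and (\ref{span}), $(B'^T+D'^TF)P=O$ for all $P\in\cP_F$. Taking $P\succ O$ gives $F\in\cF'$. Good matrices are open in $\cF$, so $\cF\subset\cF'$. In type II, the same inclusion follows from $\cK_0\subset\cK'$ and Lemma \ref{typeII}(a).

By symmetry, $\cF=\cF'$. The direction space of $\cF$ determines $\ker D^T$, and its element of least norm is $-DB^T$. So we may assume $(B',D')=(B,D)$.

\emph{Step 2: the types agree.} Suppose that $\Sigma$ has type I and $\Sigma'$ has type II. For good $F$, Lemma \ref{visible}(b) and (\ref{span}) give $\He(A'_FP)=O$ for all $P\in\cP_F$. Taking $P\succ O$ gives $\tr A'_F=0$. This holds on an open subset of $\cF$, so $C'=O$, which is impossible in type II.

\emph{Step 3: both have type II.} Then $\cK_0=\cK_0'$, and Lemma \ref{typeII}(b) gives $A'=cA$ and $C'=cC$. As $C'\neq O$, we have $c\ne0$ and $\cW=\cW'$. Both $A^T$ and $A'^T$ are Hurwitz on $\cW$, so $c>0$.

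From now on, both systems have type I.

\emph{Step 4: the blocks agree.} Let $\mathcal U$ be the nonempty open set of $F$ that are good for $\Sigma$ and nonresonant for $\Sigma'$. For $F\in\mathcal U$, (\ref{span}) gives $\cP_F\subset\cP_F'$. Exchanging the systems gives the reverse inequality of dimensions. Hence $\cP_F=\cP'_F$.

Fix $P_0\succ O$ in $\cP_F$, and use the inner product $u^TP_0^{-1}v$. By (\ref{PF}), the blocks are orthogonal, and $A_F$ is skew-adjoint on each complex block. The space $\cP_FP_0^{-1}$ consists of the self-adjoint operators that preserve all blocks and commute with $A_F$ on the complex ones. Its elements that commute with all the others are exactly those that are scalar on each block. Thus $\cP_F$ determines the blocks. It also determines which blocks are real, since only these carry every self-adjoint operator.

On a complex block, $A'_F$ is skew-adjoint and commutes with the projection onto each plane $\spn\{x,A_Fx\}$. So $A'_Fx$ is parallel to $A_Fx$ for every $x$, and $A'_F$ is a nonzero real multiple of $A_F$. A negative multiple of $A_F$ is here a positive multiple of $A_F^{-1}$.

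For the real blocks we use the following implication, valid when $\cW\neq0$:
\begin{equation}\label{star}
A'_F\cW=0\ \text{ for all }F\in\cF\quad\Longrightarrow\quad C=O\text{ and }A^T|_\cW\text{ is scalar}.
\end{equation}
Indeed, for $x\in\cW$ the hypothesis gives $Z_F(xx^T)\in\cK_0'\subset\cK$. So $A_Fx$ is a nonnegative multiple of $x$ for every $F$. For $x\ne0$ these vectors fill $A^Tx+\im C^T$, and a half-line contains no line.

\emph{Step 5: $C=C'=O$.} If a real block equals both $\cW$ and $\cW'$, apply Lemma \ref{lyap}. On any other real block, one of the two matrices vanishes. The other then vanishes too, or is scalar by (\ref{star}) or its symmetric version. This proves (ii).

\emph{Step 6: $C\ne O$.} By symmetry, this is the last case. By (\ref{star}), we can shrink $\mathcal U$ so that $A'_F\cW\ne0$ on it. Then $\cW=\cW'$, and any other real block is the kernel of both matrices. By Step 4 and Lemma \ref{lyap}, $A_F$ and $A'_F$ commute for $F\in\mathcal U$, and hence for all $F\in\cF$.

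First let $n=1$. By (\ref{span}), $A_F>0$ implies $A'_F\ge0$, and $A'_F>0$ implies $A_F\ge0$. The affine function $A_F$ takes all real values, and $A'_F$ is positive somewhere. So they are positive multiples of each other, which is (i).

Now let $n\ge2$. Fix $\zeta\in\ker D^T$ with $a=C^T\zeta\ne0$, and put $a'=C'^T\zeta$. Replacing $F$ by $F+t\zeta y^T$ adds $tay^T$ to $A_F$ and $ta'y^T$ to $A'_F$. The coefficient of $t^2$ in the commutator gives $a'=\kappa a$ for some $\kappa\in\R$. Then $A'_F-\kappa A_F$ commutes with $ay^T$ for every $y$, so it equals a scalar matrix $d(F)I$. A rank-one change of $F$ changes this matrix by rank at most one. Hence $d$ is constant.

Suppose that $d\ne0$. Taking traces on a block other than $\cW$ would give $d=0$, so $\cW=\R^n$. For $F\in\mathcal U$, we have $\kappa A_F+dI=cA_F^{\pm1}$. The sign $+$ forces $A_F$ to be scalar. So for either sign $(\kappa A_F+dI)A_F$ is scalar, and this extends to all $F\in\cF$. Vary $F$ as above with $y^Ta\neq0$. The coefficient of $t^2$ gives $\kappa=0$, and that of $t$ then gives $d=0$, a contradiction.

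Thus $A'_F=\kappa A_F$ for all $F$. Lemma \ref{lyap} shows that both matrices are antistable on $\cW$ for $F\in\mathcal U$, so $\kappa>0$. This is (i). \qed

\subsection{Reduction in the case where there are imaginary zeros}

\begin{corollary}\label{nogo}
Let $\Sigma_0=(A_0,B_0,C_0,D_0)$ be the normalized minimal system obtained from $\Sigma$ by Proposition \ref{quot}. Then $\Sigma$ has a reduction with a strongly feasible dual if and only if one of the following holds: $\Sigma$ has no imaginary zero; $A_0=O$ and $C_0=O$; or $\Sigma_0$ is exceptional. In particular, there is no such reduction if $\Sigma$ has a zero $i\omega\ne0$.
\end{corollary}
\begin{proof}
In the first case, take $\Sigma_0$. In the second, $B_0$ has full row rank, and (ii) allows us to replace $A_0$ by $I$. In the third, pass first to $\Sigma_0^\flat$.

Conversely, let $\Sigma'$ be such a reduction. We may assume that it is normalized and minimal, and that $\gamma_{\Sigma'}=\gamma_{\Sigma_0}$. It has no imaginary zero. Suppose that $\Sigma_0$ has one and is not exceptional.

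If $\Sigma'$ is exceptional, it has one state. Theorem \ref{main} for $\Sigma_0$ and $\Sigma'^\flat$ then gives $C_0=O$, and so $A_0=0$. Otherwise Theorem \ref{main} applies directly. Case (i) preserves the existence of imaginary zeros, so (ii) holds, and $A'$ is antistable. Thus $A_0$ has a single block, with imaginary spectrum. Only the scalar alternative is possible, and $A_0=O$.

Finally, the only possible zero in the second and third cases is the origin.
\end{proof}

\section{The case where $D_{11}$ is zero}\label{sec:zero}

The proof of Lemma \ref{faces} uses disturbances with $D_{11}D_{11}^T$ close to $I$. We now use only $D_{11}=O$, and only local data. For a normalized system, put
\[
G=BB^T,\qquad H=C^TC,\qquad \Ric(X)=G-\He(AX)-XHX,\qquad N_X=A^T+HX .
\]

\begin{theorem}\label{local}
Let $\Sigma$ and $\Sigma'$ be normalized systems with $n$ states and strongly feasible duals. Their numbers of inputs and outputs may differ. Assume that $A$ is cyclic, $r=\rank C\ge1$ and $n\ge2r+2$. Let $\bar B_1$ have rank $n$ and satisfy
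\begin{equation}\label{strict}
|\bar B_1^Tx|<\gamma_\Sigma(\bar B_1,O)\,|z|\qquad\text{for all }\omega\in\R\text{ and all nonzero }(x;z)\in\cV(i\omega).
\end{equation}
If $\gamma_\Sigma(B_1,O)=\gamma_{\Sigma'}(B_1,O)$ for all $B_1$ near $\bar B_1$, then $A'=cA$, $G'=G$ and $H'=c^2H$ for some $c>0$.
\end{theorem}

The nonstrict form of (\ref{strict}) always holds, by (\ref{freq}). The strict form is satisfied by $\bar B_1=(B,\epsilon I)$ with small $\epsilon>0$ whenever $A$ has an eigenvalue in the open right half-plane and none on the axis. To see this, take an unstable eigenvector $x$ of $A^T$ and $v=(x;-DB^Tx)$. Then $\re(vv^*)\in\cK$, which gives $\gamma_\Sigma(\bar B_1,O)\ge1$. On the other hand, boundedness of the resolvent on the axis gives $|z|^2\ge|B^Tx|^2+\delta|x|^2$ on every $\cV(i\omega)$, for a fixed $\delta>0$.

The algebraic part of the argument is the following proposition, proved in Appendix \ref{app:rank}.

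\begin{proposition}\label{rankr}
Let $A$ be cyclic, $H\ne O$, $r\ge1$ and $n\ge2r+2$. Suppose that for every $L$ in a nonempty open subset of $\R^{n\times r}$ there is $L'\in\R^{n\times r}$ with $\Ric(LL^T)=\Ric'(L'L'^T)$. Then $A'=cA$, $G'=G$ and $H'=c^2H$ for some $c>0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{local}]
For $Q\in\Sy^n$, write $h(Q)$ for $h(\diag(Q,O))$. Scale $\bar B_1$ so that $\bar Q=\bar B_1\bar B_1^T$ has $h(\bar Q)=1$. Since $\bar B_1$ has rank $n$, we have $h=h'$ near $\bar Q$.

\emph{Step 1: the level set $h=1$.} Every $Z\in\cK$ can be written as $Z_F(P)+\diag(O,R)$, with $F=\Gamma-DB^T$, $D^T\Gamma=O$ and $P,R\succeq O$. Completing the square gives, for every $X\in\Sy^n$,
\begin{equation}\label{square}
\tr Z_{22}-\Ric(X)\bullet P=X\bullet W(Z)+\|(\Gamma-CX)P^{1/2}\|_F^2+\tr R .
\end{equation}
Suppose that $N_X$ is antistable. With $\Gamma=CX$, every $W\succeq O$ occurs as $\He(N_XP)$ for some $P\succeq O$. Hence $h(\Ric(X))=1$ if and only if $X$ is positive semidefinite and singular. In that case, the subgradients of $h$ are the suitably scaled solutions $P$ of $\He(N_XP)=W$, where $W\succeq O$ and $XW=O$. Also $\Ric$ is a local diffeomorphism at $X$, since its derivative is $\Xi\mapsto-\He(N_X^T\Xi)$.

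We use the frequency theorem \cite{Yak} in the following form. Let $(\hat A,\hat B)$ be stabilizable, and suppose that $x^*\Theta x+|u|^2>0$ for all real $\omega$ and all nonzero $(x,u)$ with $i\omega x=\hat Ax+\hat Bu$. Then $\He(X\hat A)-X\hat B\hat B^TX+\Theta=O$ has a symmetric solution with $\hat A-\hat B\hat B^TX$ Hurwitz. By (\ref{strict}), this applies to $(-A^T,C^T)$ and $\Theta=G-\bar Q$. So $\bar Q=\Ric(\bar X)$ with $N_{\bar X}$ antistable.

\emph{Step 2: a generic point.} The pairs $(X,x)$ with $x\ne0$ and $Xx=0$ form an irreducible variety. Controllability of $(N_X,x)$ holds at $X=O$ for a cyclic vector $x$ of $A^T$, so it holds generically. We can therefore move $\bar X$ slightly to $X\succeq O$ with one-dimensional kernel spanned by $x$, such that $(N_X,x)$ is controllable and $x\notin\im C^T$.

At $Q=\Ric(X)$, the function $h=h'$ has a unique subgradient $P$, and $P\succ O$. Equality in the analogue of (\ref{strict}) for $\Sigma'$ at $Q$ would give, by (\ref{freq}), a subgradient of rank at most two. As $n\ge4$, the strict inequality holds. So $Q=\Ric'(X')$ with $N'_{X'}$ antistable and $X'\succeq O$ singular. Uniqueness of $P$ shows that $X'$ has corank one. The equation $\Ric(X)=\Ric'(X')$ now gives a local diffeomorphism between positive semidefinite matrices of corank one.

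\emph{Step 3: linear spaces in the level set.} Put $k=n-r$ and
\[
\cE=\{\Xi\in\Sy^n:C\Xi=O\},\qquad \cT=\{\He(A\Xi):\Xi\in\cE\}.
\]
For $\Xi\in\cE$, we have $N_{X+\Xi}=N_X$ and $\Ric(X+\Xi)=\Ric(X)-\He(A\Xi)$. Since $\He(A\Xi)=\He(N_X^T\Xi)$, the space $\cT$ has the same dimension $k(k+1)/2$ as $\cE$.

Let $\Xi\in\cE$ be small with $\Xi x=0$, and write $\Ric(X+\Xi)=\Ric'(X'')$. This point has the same subgradient $P$ as $Q$. So a maximizer $Z'\in\cK'_1$ for $Q$ is a maximizer for it too. As $P\succ O$, (\ref{square}) for $\Sigma'$ gives $C'X''=\Gamma'=C'X'$. Hence $\He(A\Xi)=\He(A'(X''-X'))\in\cT'$.

The vector $x$ can vary in an open set, and $k\ge2$, so these matrices $\Xi$ span $\cE$. Thus $\cT\subset\cT'$ and $k'\ge k$. The same argument now applies with the systems exchanged. We obtain $\cT=\cT'$ and $r'=r$. Moving $X$ slightly, we may also assume that $\ker X'\not\subset\im C'^T$.

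\emph{Step 4: the vertex of a slice.} The form $X$ is positive definite on $\im C^T$. A Schur complement therefore splits $X=Y+\Xi$, where $Y\succeq O$ has rank $r$ and range complementary to $\ker C$, and $\Xi\in\cE$ is positive semidefinite of rank $k-1$.

Near $Q$, the intersection of $\{h=1\}$ with $Q+\cT$ consists of the points $\Ric(Y)-\He(A\tilde\Xi)$, where $\tilde\Xi\in\cE$ is near $\Xi$ and has rank $k-1$. Identify $\cE$ with $\Sy^k$. The tangent hyperplanes of this hypersurface are then $\{\tilde\Xi:y^T\tilde\Xi y=0\}$, where $y$ ranges over an open set. Their only common point is $\tilde\Xi=O$. So the slice determines $\Ric(Y)$.

The slice is the same for $\Sigma'$, and hence $\Ric(Y)=\Ric'(Y')$ with $Y'\succeq O$ of rank $r$. Keeping $\Xi$ fixed, we can replace $Y$ by any nearby positive semidefinite matrix of rank $r$. Proposition \ref{rankr} completes the proof.
\end{proof}

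\section{Examples}\label{sec:ex}

In the first three examples $C=O$ and $D=1$, and $b_j$ denotes the $j$th row of $B_1$.

\begin{itemize}
\item Let $B=(1,1,1)^T$. By (ii), the choices $A=\diag(1,2,3)$ and $A=\diag(1,1/2,1/3)$ give the same optimal value for every disturbance. They are not related by a change of time scale.

\item Let $A=\left(\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right)$ with $\omega\ne0$, and $B=(1,0)^T$. Every $Z\in\cK_1$ has $Z_{11}=tI$ with $0\le t\le1$, so
\[
\gamma^2=\max\{|D_{11}|^2,\ |D_{11}-b_1|^2+|b_2|^2\}.
\]
The frequency $\omega$ cannot be recovered. Nevertheless, Corollary \ref{nogo} shows that no reduction has a strongly feasible dual.

\item Let $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $B=(0,1)^T$. Shortening the Jordan chain gives $(0,1,0,1)$, and $\gamma=\max\{|D_{11}|,|D_{11}-b_2|\}$. Here (ii) lets us pass to $(1,1,0,1)$, whose dual is strongly feasible.

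\item Some restriction is needed in Theorem \ref{local}. Following \cite{LR}, let $A$ be symmetric and Hurwitz, and let $H=I$. Take $X=-A$ in (\ref{square}). This gives $\tr Z_{22}\ge(A^2+G)\bullet P$, with equality for $\Gamma=CX$ and $R=O$. Hence
\[
\gamma_\Sigma(B_1,O)^2=\lambda_{\max}\bigl(B_1^T(A^2+G)^{-1}B_1\bigr).
\]
Only $A^2+G$ can be recovered from these values, whereas Theorem \ref{main} applies once $D_{11}$ may vary.
\end{itemize}

\section{Conclusion}\label{sec:con}

We classified the reductions of a stabilizable plant that act surjectively on $B_1$ and keep $D_{11}$. They are generated by the quotients of Proposition \ref{quot}, feedback, coordinate changes, deletion of redundant inputs, the symmetries of Theorem \ref{main}, and the inverses of these operations. For plants with a zero $i\omega\ne0$, none of them restores strong feasibility.

The classification does not cover transformations that mix $B_1$ with $D_{11}$, or that embed $B_1$ in a larger state space. For $D_{11}=O$, we have not settled the plants outside the assumptions of Theorem \ref{local}, in particular those with $n<2r+2$.

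\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lyap}}\label{app:lyap}

For $x\in\cW$, let $P_x\in\Sy(\cW)$ solve $\He(A_FP_x)=xx^T$. For $x\neq0$, the point $Z_F(P_x)$ spans an extreme ray of $\cK$. Indeed, any summand has the form $Z_F(P_1)$ with $P_1\in\Sy(\cW)$ and $\He(A_FP_1)$ a multiple of $xx^T$. For nonzero $x\in\Omega$, Lemmas \ref{faces} and \ref{visible} show that it spans an extreme ray of $\cK'$.

Put $N=A_F|_\cW$, $N'=A'_F|_\cW$ and $W'=\He(N'P_x)\succeq O$. We claim that $\rank W'\le1$. We have
\[
\int_0^te^{-N'\tau}W'e^{-N'^T\tau}\,d\tau=P_x-e^{-N't}P_xe^{-N'^Tt}\preceq P_x .
\]
If $O\ne yy^T\preceq W'$, then $\hat P=\int_0^\infty e^{-N'\tau}yy^Te^{-N'^T\tau}\,d\tau$ therefore converges. It satisfies $\hat P\preceq P_x$ and $\He(N'\hat P)=yy^T$. So $Z_F(\hat P)$ and $Z_F(P_x-\hat P)$ lie in $\cK'$, and extremality proves the claim.

Define an invertible linear map $\Lambda$ on $\Sy(\cW)$ by $\Lambda(\He(NP))=\He(N'P)$. The $2\times2$ minors of $\Lambda(xx^T)$ vanish on $\Omega$, and hence identically. An invertible linear map on real symmetric matrices that preserves rank one has the form $\Lambda(W)=\pm TWT^T$ \cite{Lim}. The sign is $+$ because $W'\succeq O$. Taking $P=xx^T$ gives
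\[
(N'x)\odot x=(TNx)\odot(Tx).
\]
So for each $x$, either $Tx$ or $TNx$ is parallel to $x$. Both conditions are algebraic, so one of them holds for all $x$. Then $T=\tau I$ or $T=\tau N^{-1}$, which gives $N'=\tau^2N$ or $N'=\tau^2N^{-1}$. \qed

\subsection{Proof of Lemma \ref{typeII}}\label{app:II}

We prove (a) and (b) in parallel. Statements on $\Psi'$ use the hypothesis of (a), and those on $\Phi'$ use that of (b).

Let $u\in\cV(i\omega)$ and $v\in\cV(-i\omega)$. Polarizing (\ref{freq}) shows that $u\odot v$ lies in the complex span of $\cK_0$. Hence
\begin{equation}\label{pair}
(\Psi'u)(Ev)^T+(\Psi'v)(Eu)^T=O,\qquad \Phi'u\odot Ev+\Phi'v\odot Eu=O .
\end{equation}
If $Eu$ and $Ev$ are linearly independent, it follows that, for some scalar $\sigma$,
\begin{equation}\label{indep}
\Psi'u=\Psi'v=0,\qquad \Phi'u=\sigma Eu,\qquad \Phi'v=-\sigma Ev .
\end{equation}

For real $\zeta\in\ker D^T$ with $a=C^T\zeta\ne0$, put
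\[
x_\zeta(s)=(sI-A^T|_\cW)^{-1}a,\qquad v_\zeta(s)=(x_\zeta(s);\zeta)\in\cV(s).
\]
The function $x_\zeta$ has no finite zero and no imaginary pole. By controllability, the vectors $v_\zeta(s)$ span the complexification of $\cV_1=\cW\times\ker D^T$. We first prove both conclusions on $\cV_1$.

\emph{The case $\dim\cW\ge2$.} For generic $(\zeta,\zeta')$, the vectors $x_\zeta(s)$ and $x_{\zeta'}(-s)$ are independent for all but finitely many $s$. If $\rank C\ge2$, this is seen by letting $s\to\infty$. If $\rank C=1$, then $a$ is not an eigenvector of $A^T$, and $x_\zeta(s)\wedge x_\zeta(-s)=2s^{-3}\,a\wedge A^Ta+O(s^{-4})$.

Now (\ref{indep}) gives $\Psi'v_\zeta(s)=0$ and $\Phi'v_\zeta(s)=\sigma_\zeta(s)x_\zeta(s)$. Here $\sigma_\zeta$ is a real rational function, and $\sigma_\zeta(s)=-\sigma_{\zeta'}(-s)$. Since $\Phi'v_\zeta(s)$ is an affine function of $x_\zeta(s)$, its poles have no higher order than those of $x_\zeta$. Thus $\sigma_\zeta$ has no finite pole. It is $O(s)$ at infinity, so it is a polynomial of degree at most one. The relation between $\sigma_\zeta$ and $\sigma_{\zeta'}$ shows that it is odd and independent of the generic $\zeta$. Hence $\sigma_\zeta(s)=cs$, and $\Phi'=c\Phi$ on $\cV_1$.

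\emph{The case $\dim\cW=1$.} As $\Sigma$ is not exceptional, $A^Ty=-i\omega y$ for some $y\ne0$ and $\omega\ne0$. Put $v=(y;-DB^Ty)\in\cV(-i\omega)$. Applying (\ref{indep}) to $(\bar v,v)$ gives $\Phi'v=-ic\omega y$ with $c$ real. Applying it to $(v_\zeta(i\omega),v)$ then gives $\Psi'v_\zeta(i\omega)=0$ and $\Phi'v_\zeta(i\omega)=c\Phi v_\zeta(i\omega)$. The real and imaginary parts of these vectors span $\cV_1$.

Finally, $\cV$ is spanned by $\cV_1$ and the real and imaginary parts of vectors $v\in\cV(-i\omega)$, $\omega\in\R$. For such a $v$, use (\ref{pair}) with $u=v_\zeta(i\omega)$. It gives $(\Psi'v)(Eu)^T=O$ and $(\Phi'v-c\Phi v)\odot Eu=O$. As $Eu\ne0$, both conclusions hold at $v$. \qed

\subsection{Proof of Proposition \ref{rankr}}\label{app:rank}

Let $\mathcal L$ be the given open set. With $Y=LL^T$, put
\[
q(L)=\He(AY)+YHY=(L,AL)\begin{pmatrix}L^THL&I\\I&O\end{pmatrix}(L,AL)^T .
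\]
The hypothesis reads $\Delta+q(L)=q'(L')$, where $\Delta=G'-G$.

\emph{Step 1: $\Delta=O$.} Let $\pi$ be the quotient map by a subspace of codimension at least two. There is a vector $l$ with $\pi l$ and $\pi Al$ independent. Otherwise $\pi A=\lambda\pi$ for some $\lambda$, which contradicts cyclicity. Repeating this choice, for any subspace of dimension $\rho$ and any $j$ with $\rho+2j\le n$, we find $L$ with $j$ columns such that the columns of $(L,AL)$ are independent modulo that subspace.

The inequality $\rank(\Delta+q(L))\le2r$ holds on $\mathcal L$, and hence for every $L$ with at most $r$ columns. In particular, $\rho=\rank\Delta\le2r$. If $\rho\ge1$, choose $j\le r$ with $\rho+2j\in\{2r+1,2r+2\}$, and choose $L$ as above for $\im\Delta$. Then $\rank(\Delta+q(L))=\rho+2j>2r$, a contradiction.

The same construction lets us shrink $\mathcal L$ so that $(L,AL)$ has rank $2r$ on it. We may also assume $HL\ne O$. Then $q(L)=q'(L')$ has rank $2r$, so $(L',A'L')$ has rank $2r$ as well. Comparing kernels gives
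\begin{equation}\label{ker}
L^Tv=L^TA^Tv=0\quad\Longleftrightarrow\quad L'^Tv=L'^TA'^Tv=0 .
\end{equation}

\emph{Step 2: $A'=\kappa A+dI$.} Fix $L_0\in\mathcal L$. The kernel of $q(L_0)$ has dimension at least two. So it contains a vector $v_0$ that is nonzero and not an eigenvector of $A^T$. For $v$ near $v_0$, put $\Pi_v=\{v,A^Tv\}^\perp$. The matrices in $\mathcal L$ with columns in $\Pi_v$ form a nonempty open subset of $\Pi_v^{\,r}$.

For these matrices, $w=A'^Tv$ satisfies $L'^Tw=0$ by (\ref{ker}), and so $w^Tq(L)w=0$. This polynomial identity extends to all of $\Pi_v^{\,r}$. For a single column $l\in\Pi_v$, its quartic part is $(l^THl)(l^Tw)^2=0$. The form $H$ does not vanish on $\Pi_v$, so $w\in\spn\{v,A^Tv\}$.

It follows that $v\wedge A^Tv\wedge A'^Tv=0$ for all $v\in\mathbb C^n$. Away from the finitely many eigenlines of $A^T$, we can write $A'^Tv=\kappa(v)A^Tv+d(v)v$ with holomorphic coefficients, homogeneous of degree zero. The eigenlines have codimension at least two, so the coefficients extend to $\mathbb C^n$ and are constant. They are real, and $\kappa\ne0$ because $(L',A'L')$ has rank $2r$.

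\emph{Step 3: $d=0$ and $H'=\kappa^2H$.} Take $v$ near $v_0$ such that $u=(A^T)^2v\notin\spn\{v,A^Tv\}$, which holds generically. Take $L\in\mathcal L\cap\Pi_v^{\,r}$, and put $Y=LL^T$ and $Y'=L'L'^T$. By (\ref{ker}), both $Y$ and $Y'$ annihilate $v$ and $A^Tv$. Applying $q(L)=q'(L')$ to $A^Tv$ gives $Yu=\kappa Y'u$. We can choose $L$ with $u^TYu>0$, so $\kappa>0$.

Evaluating $q(L)=q'(L')$ as a quadratic form at $u$ now gives
\[
(Yu)^T(H-\kappa^{-2}H')(Yu)=2\kappa^{-1}d\,u^TYu .
\]
This again extends to all of $\Pi_v^{\,r}$. For $Y=ll^T$, we cancel $(l^Tu)^2$ and obtain $l^T(H-\kappa^{-2}H')l=2d/\kappa$ on $\Pi_v$. Hence $d=0$, and the form $H-\kappa^{-2}H'$ vanishes on $\Pi_v$. By continuity, this holds for every $v$ near $v_0$.

Let $l_0$ be a column of $L_0$. The vectors $l_0$ and $Al_0$ are independent and orthogonal to $v_0$. So every $l$ near $l_0$ lies in $\Pi_v$ for some $v$ near $v_0$. The form thus vanishes on an open set, and $H'=\kappa^2H$. \qed

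\begin{thebibliography}{99}
\bibitem{BW} J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{Hel} A. Helmersson, Employing Kronecker canonical form for LMI-based $H_\infty$ synthesis problems, \emph{IEEE Trans. Automat. Control} 57 (2012), 2062--2067.
\bibitem{LR} C. Lidstr\"om and A. Rantzer, Optimal distributed $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix, arXiv:1510.00070.
\bibitem{Lim} M. H. Lim, Linear transformations on symmetric matrices, \emph{Linear and Multilinear Algebra} 7 (1979), 47--57.
\bibitem{Loe} R. Loewy, On ranges of real Lyapunov transformations, \emph{Linear Algebra Appl.} 13 (1976), 79--89.
\bibitem{Sch1} C. Scherer, $H_\infty$-control by state-feedback for plants with zeros on the imaginary axis, \emph{SIAM J. Control Optim.} 30 (1992), 123--142.
\bibitem{Sch2} C. Scherer, $H_\infty$-optimization without assumptions on finite or infinite zeros, \emph{SIAM J. Control Optim.} 30 (1992), 143--166.
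\bibitem{ST} A. A. Stoorvogel and H. L. Trentelman, The quadratic matrix inequality in singular $H_\infty$ control with state feedback, \emph{SIAM J. Control Optim.} 28 (1990), 1190--1208.
\bibitem{WES} H. Waki, Y. Ebihara and N. Sebe, Reduction of SISO H-infinity output feedback control problem, arXiv:1911.08604.
\bibitem{WS} H. Waki and N. Sebe, Application of facial reduction to $H_\infty$ state feedback control problem, arXiv:1606.03529.
\bibitem{WW} S. Weiland and J. C. Willems, Almost disturbance decoupling with internal stability, \emph{IEEE Trans. Automat. Control} 34 (1989), 277--286.
\bibitem{Yak} V. A. Yakubovich, A frequency theorem in control theory, \emph{Siberian Math. J.} 14 (1973), 265--289.
\end{thebibliography}
\end{document}
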